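\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{notation}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\diag}{\mathrm{diag}}

\title[Exact inference and the maximum likelihood degree]{Exact inference for quasi-independence models in time polynomial in the maximum likelihood degree}
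\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the maximum likelihood degree, or ML-degree, of a two-way quasi-independence model with arbitrary cell weights bounds the cost of exact conditional inference. The normalizing constant of the distribution of a table given its margins can be computed in deterministic time polynomial in the size of the model, the sample size and the ML-degree. In particular, the permanent of any rational matrix can be computed in time polynomial in its size and in the number of complex solutions of its scaling equations with generic margins. The proof writes the constant as an explicit product of matrices whose size is the ML-degree. Matrices of the same kind give the maximum likelihood estimate. We also show that no log-linear model admits a linear recurrence of size smaller than its ML-degree.
\end{abstract}

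\maketitle

\section{Introduction}

Catanese, Ho\c{s}ten, Khetan and Sturmfels \cite{CHKS} introduced the ML-degree to measure the algebraic complexity of a statistical model. Coons and Sullivant \cite{CS} proved that a two-way quasi-independence model has ML-degree one exactly when its bipartite graph is doubly chordal, and they found a product formula for the estimate in that case. It is less clear what a small ML-degree is good for once it exceeds one. The likelihood of a log-linear model can be maximized by convex optimization whatever its ML-degree. The expensive task is exact conditional inference, for which Markov bases were invented \cite{DS}. We prove that for quasi-independence models, the ML-degree bounds the cost of this second task (Theorems \ref{thm:Intro} and \ref{thm:Main}).

Let $W=(w_{ij})$ be a rational $m\times n$ matrix with no zero row or column, and let $S\subset[m]\times[n]$ be its support. The cells outside $S$ are the structural zeros, and $G_S$ is the bipartite graph with edge set $S$. \emph{Margins} are vectors $r=(r_1,\dots,r_m)$ and $c=(c_1,\dots,c_n)$ with a common sum $N$.

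\begin{defn}
A \emph{solution of the likelihood equations} for $W$ and $(r,c)$ is a matrix $\hat u=(w_{ij}x_iy_j)$, with all $x_i,y_j\in\C^*$, whose row sums are $r$ and whose column sums are $c$. The \emph{ML-degree} of $W$ is the number of solutions for generic margins.
\end{defn}

For $W\ge0$, the \emph{quasi-independence model} $\Mcal_W$ consists of the positive distributions on $S$ of the form $p_{ij}=w_{ij}x_iy_j$. The models of \cite{CS} are those where $W$ is a $0/1$ matrix. By Birch's theorem, the maximum likelihood estimate (MLE), when it exists, is $\hat u/N$ for the unique solution that is positive on $S$. This solution is also known as the Sinkhorn scaling of $W$.

\begin{defn}
The \emph{normalizing constant} for integer margins $(r,c)$ is
\[
Z_W(r,c)=\sum_u \frac{w^u}{u!},\qquad \frac{w^u}{u!}:=\prod_{ij\in S}\frac{w_{ij}^{u_{ij}}}{u_{ij}!},
\]
where $u$ runs over the tables in $\N^S$ with these margins.
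\end{defn}

Conditional on its margins, a table sampled from $\Mcal_W$ equals $u$ with probability $w^u/(u!\,Z_W(r,c))$. This distribution underlies exact tests and conditional likelihood. If all margins are one, then $Z_W$ is the permanent of $W$. So computing $Z_W$ is \#P-hard \cite{Val}, even for $0/1$ matrices with chordal bipartite graphs \cite{OUU}. Our main result is the following.

\begin{thm}\label{thm:Intro}
There is a deterministic algorithm that computes $Z_W(r,c)$, for every rational matrix $W$ and all nonnegative integer margins, in time polynomial in the bit size of $W$, the sample size $N$ and the ML-degree of $W$. Consequently:
\begin{enumerate}
\item the permanent of a rational matrix can be computed in time polynomial in its bit size and its ML-degree;
\item if $W\geq 0$ and $Z_W(r,c)>0$, then a table with exactly the conditional distribution can be drawn in expected time polynomial in the bit size of $W$, $N$ and the ML-degree.
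\end{enumerate}
\end{thm}

One polynomial serves for all models, and no preprocessing is assumed. Its degree is large, and we make no claim about practical running times. The ML-degree $\beta$ of an $n\times n$ matrix is less than $4^n$, and $0/1$ permanents cannot be computed in time $2^{o(n)}$ under the randomized exponential time hypothesis \cite{DHMTW}. Under that hypothesis, the dependence on $\beta$ cannot be improved to $\beta^{o(1)}$.

The closest earlier work is the holonomic gradient method. Goto and Matsumoto \cite{GM} used intersection numbers to obtain recurrences for $Z_W$ when all minors of $W$ are nonzero. Their matrices have size $\binom{m+n-2}{m-1}$. Other weights can be reached by interpolation \cite{TGKT}, but the size does not drop. Matsubara-Heo and Telen \cite{MHT} studied, in much greater generality, recurrences whose size is the ML-degree, and showed that they degenerate to the likelihood equations. To our knowledge, no way to construct such recurrences in time polynomial in their size was known for quasi-independence models. They are defined by linear systems that can be exponentially larger than the ML-degree, and they can be singular at integer margins. We overcome both problems. For the permanent, polynomial algorithms are known for bounded rank \cite{Bar} and bounded clique-width \cite{CM}, and nonnegative permanents can be approximated \cite{JSV}. Example \ref{ex:Reach} compares these exact results with ours.

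Theorem \ref{thm:Main} gives the formula behind Theorem \ref{thm:Intro}. It also expresses the MLE of every quasi-independence model as a generalized eigenvalue. Section \ref{sec:LogLinear} proves a lower bound for arbitrary log-linear models. Section \ref{sec:Matroid} attaches a matroid to $W$ and bounds the number of its relevant flats. We state the formula in Section \ref{sec:Flag} and prove it in Sections \ref{sec:Critical} and \ref{sec:Check}. In Section \ref{sec:Time} we evaluate it in polynomial time.

\section{Log-Linear Models and their Normalizing Constants}\label{sec:LogLinear}

This section explains why the ML-degree is the right size for a recurrence. Let $A\in\Z^{d\times p}$ have columns $A_1,\dots,A_p$ that generate $\Z^d$. Suppose that some linear form $s\mapsto|s|$ equals one on every column, and let $w\in\R^p_{>0}$. For $s\in\Z^d$, set $Z(s)=\sum w^u/u!$, summed over $u\in\N^p$ with $Au=s$. The ML-degree $\mu$ of the log-linear model $(A,w)$ is the degree of the map
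\[
x\longmapsto s(x)=\sum_{k}w_kx^{A_k}A_k,\qquad x\in(\C^*)^d.
\]
By Birch's theorem, this map is a homeomorphism from $\R^d_{>0}$ onto the interior of the cone spanned by the columns.

\begin{prop}\label{prop:Lower}
There are $b_1,\dots,b_\mu\in\Z^d$ such that the functions $s\mapsto Z(s-b_k)$ satisfy no nontrivial linear relation with coefficients in $\C[s]$.
\end{prop}

\begin{proof}
The $\C(s)$-span of the Laurent monomials in $x$ is a finite-dimensional domain, so it is the whole field $\C(x)$. Choose a basis $x^{b_1},\dots,x^{b_\mu}$ of it. Suppose that $\sum_k q_k(s)Z(s-b_k)=0$ on $\Z^d$, where the $q_k$ are not all zero.

Let $s=s(x)$ be a lattice point with $x>0$. For $t\in\N$, let $U$ have independent Poisson entries with means $tw_kx^{A_k}$. Then
\[
\Pr(AU=ts-b)=e^{-t|s|}\,t^{t|s|-|b|}\,x^{ts-b}\,Z(ts-b).
\]
The vector $AU$ is a sum of $t$ independent copies of a strongly aperiodic random vector with mean $s$ and finite variance. By the local central limit theorem \cite[\S7]{Spi}, $\Pr(AU=ts-b)/\Pr(AU=ts)\to1$. Hence $Z(ts-b)/Z(ts)\sim t^{|b|}x^b$.

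Evaluate the relation at $ts$ and let $t\to\infty$. This gives $\sum q_k^{\mathrm{top}}(s(x))\,x^{b_k}=0$, where $q_k^{\mathrm{top}}$ is the leading form of $q_k$ and the sum is over the $k$ that maximize $\deg q_k+|b_k|$. By homogeneity and continuity, this equation holds for all $x>0$. That contradicts the choice of the $b_k$.
\end{proof}

So a linear recurrence with rational function coefficients that produces all shifts of $Z$ must carry at least $\mu$ values. The recurrence in Theorem \ref{thm:Main} carries exactly this many. Our proof of Theorem \ref{thm:Intro} is specific to two-way tables, but we expect the statement to be general.

\begin{conj}
For rational $w$, the constant $Z(s)$ can be computed in time polynomial in $\mu$, the bit size of $w$ and the unary sizes of $A$ and $s$.
\end{conj}

\section{The Matroid of a Quasi-independence Model}\label{sec:Matroid}

In this section we identify the ML-degree with a matroid invariant, and show that it controls three lists that we need later. Both $Z_W$ and the ML-degree are multiplicative over the components of $G_S$, and $Z_W$ has a single term if $m=1$. So we assume from now on that $G_S$ is connected and $m\ge2$.

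A \emph{configuration} of rank $m$ is a finite family $(\ell_e)_{e\in E}$ of nonzero rational linear forms spanning the dual of $\R^m$. Let $M$ be its matroid; see \cite{Ox} for terminology. For $a\in\C^E$ and $F\subset E$, write $a(F)=\sum_{e\in F}a_e$. Suppose that $a(E)=0$. A \emph{critical point} for $a$ is a point $x\in\mathbb{P}^{m-1}$ at which no $\ell_e$ vanishes and for which
\begin{equation}\label{eqn:Crit}
\sum_{e\in E}\frac{a_e}{\ell_e(x)}\,\ell_e=0
\end{equation}
as a linear form.

The configuration of $W$ has ground set $E=\{1,\dots,m,1',\dots,n'\}$ and forms
\[
\ell_i=x_i,\qquad \ell_{j'}=\sum_i w_{ij}x_i.
\]
Its matroid $M_W$ is connected, because $G_S$ is the fundamental graph of the basis $R=(1,\dots,m)$. Writing $c!=\prod_j c_j!$, the multinomial theorem gives
\begin{equation}\label{eqn:Coeff}
c!\,Z_W(r,c)=\text{the coefficient of $x^r$ in }\prod_j\ell_{j'}^{\,c_j}.
\end{equation}

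Fix a total order on $E$ and a basis $B$. An element outside $B$ is \emph{externally active} if it is least in its fundamental circuit. An element of $B$ is \emph{internally active} if it is least in its fundamental cocircuit. The coefficient $t_{kl}(M)$ of $x^ky^l$ in the Tutte polynomial $T_M(x,y)$ counts the bases with $k$ internally and $l$ externally active elements. The \emph{beta invariant} is $\beta(M)=t_{10}(M)$, and we call the bases that it counts \emph{$\beta$-bases}. The first element of $E$ is always active, so it lies in every $\beta$-basis. We use the following known facts.

\begin{thm}\label{thm:Facts}
Let $M$ be a matroid on $E$.
\begin{enumerate}
\item[(a)] \cite{Cra} If $\#E\geq2$, then $t_{10}=t_{01}$, and $\beta(M)>0$ exactly when $M$ is connected.
\item[(b)] \cite{KRS} We have $T_M(x,y)=\sum_{F\subset E}T_{M/F}(x,0)\,T_{M|F}(0,y)$.
\item[(c)] \cite{Bry} Let $M$ be connected and $M/e=M_1\oplus M_2$ with both summands nonempty. Then $M$ is a parallel connection of connected matroids $N_1,N_2$ with $N_k/e=M_k$, and $\beta(M)=\beta(N_1)\beta(N_2)$.
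\item[(d)] \cite{GZ} For a configuration and any $o\in E$, the hyperplanes $\ell_e=0$ cut exactly $\beta(M)$ bounded regions out of the real affine space $\ell_o=1$.
\item[(e)] \cite{OT,Var95} A configuration has exactly $\beta(M)$ critical points for generic $a$ with $a(E)=0$.
\end{enumerate}
\end{thm}

For matrices without zeros, the next statement is due to Clarke, Ho\c{s}ten, Kushnerchuk and Oldekop \cite[Theorem 1.3]{CHKO}.

\begin{prop}\label{prop:MLdeg}
Let all $c_j$ be nonzero. The solutions of the likelihood equations correspond to the critical points $x$ for $a=(-r,c)$, via $\hat u_{ij}=w_{ij}c_jx_i/\ell_{j'}(x)$. So the ML-degree of $W$ is $\beta(M_W)$.
\end{prop}

\begin{proof}
The column equations say that $y_j=c_j/\ell_{j'}(x)$. The $i$th row equation then says that the $i$th coefficient of the form in (\ref{eqn:Crit}) vanishes. Since $G_S$ is connected, $\hat u$ determines $x$ up to a scalar.
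\end{proof}

\begin{ex}\label{ex:Running}
Our running example is the $2\times2$ table with odds ratio $\theta\neq0,1$. Here $\ell_{1'}=\theta x_1+x_2$ and $\ell_{2'}=x_1+x_2$. The line $x_1=1$ is cut at three points, which bound two intervals, so $\beta=2$.
\end{ex}

\begin{lemma}\label{lem:List}
For a connected configuration, the $\beta$-bases of any order and the bounded regions in any chart $\ell_o=1$ can be listed in time polynomial in the input size and $\beta(M)$.
\end{lemma}

\begin{proof}
Both lists are trivial if $\#E=1$. Otherwise, let $e$ be the last element of the order, or for the second list any element other than $o$. We recurse on $M\setminus e$ and $M/e$, discarding a minor if it is disconnected or a loop. Exactly the minors with $\beta=0$ are discarded. Since $\beta(M)=\beta(M\setminus e)+\beta(M/e)$, the recursion has $\beta(M)$ leaves, and its depth is less than $\#E$.

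The $\beta$-bases of $M$ are those of $M\setminus e$, together with those of $M/e$ with $e$ added. Next let $Q$ be a bounded region, and let $Q'$ be the region of the deletion that contains it. Either $Q'=Q$, or $Q'\cap\{\ell_e=0\}$ is a region of the contraction that lies in the closure of $Q$, and so is bounded. Hence the sign vector of $Q$ extends a sign vector from one of the two smaller lists. We test these $2\beta(M)$ candidates by linear programming.
\end{proof}

A \emph{flacet} is a nonempty proper flat $F$ such that $M|F$ and $M/F$ are both connected. A matroid with $\beta=1$ can have exponentially many flats, but it has few flacets.

\begin{lemma}\label{lem:Flacets}
A connected matroid on $E$ has at most $3\,\#E\,\beta(M)$ flacets.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:Facts}(b), $t_{11}(M)=\sum_Ft_{10}(M/F)\,t_{01}(M|F)$. Every flacet with at least two elements contributes at least one to this sum. So it suffices to prove that $t_{11}(M)\le2\,\#E\,\beta(M)$.

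This is clear for $\#E\le2$. Otherwise, write $t_{11}(M)=t_{11}(M\setminus e)+t_{11}(M/e)$. By induction and the additivity of $\beta$, those of the two minors that are connected contribute at most $2(\#E-1)\beta(M)$ in total. At most one minor is disconnected, and by duality we may suppose that it is $M/e=M_1\oplus M_2$. Take $N_1,N_2$ as in Theorem \ref{thm:Facts}(c). Deletion and contraction in $N_k$ show that $t_{10}(M_k)$ and $t_{01}(M_k)$ are at most $\beta(N_k)$. Since $T_{M_k}$ has no constant term,
\[
t_{11}(M/e)=t_{10}(M_1)t_{01}(M_2)+t_{01}(M_1)t_{10}(M_2)\le2\beta(M).\qedhere
\]
\end{proof}

\section{The Flag Formula}\label{sec:Flag}

We now state the explicit form of the main result. The role played by cliques in \cite{CS} is played here by flags of flats.

A \emph{flag} $\Fcal$ is a chain of flats $F_1\subset\dots\subset F_m=E$ in which $F_k$ has rank $k$. Put $F_0=\emptyset$. For a tuple $B=(b_1,\dots,b_m)\in E^m$, let $f_\Fcal(B)$ be the determinant of the $0/1$ matrix whose $(k,l)$ entry records whether $b_l\in F_k$. It equals $1$ if $b_k\in F_k\setminus F_{k-1}$ for all $k$, and it vanishes unless a reordering of $B$ has this property. Let $[B]$ be the determinant of $\ell_{b_1},\dots,\ell_{b_m}$.

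\begin{defn}
The \emph{flag sum} of two ordered bases is the rational function
\[
\Pi_a(B,B')=\sum_{\Fcal}\frac{f_\Fcal(B)\,f_\Fcal(B')}{a(F_1)\cdots a(F_{m-1})}
\]
on the hyperplane $a(E)=0$. For lists $\Bcal,\Bcal'$ of ordered bases, $\Pi_a(\Bcal,\Bcal')$ is the matrix of their flag sums.
\end{defn}

Flag sums are the intersection numbers of logarithmic forms, and Lam \cite{Lam} studies them for arbitrary matroids. A single flag sum can have $m!$ nonzero terms.

\begin{notation}
For each $i\in[m]$ and $j\in[n]$, fix an order on $E$ that begins with $j',i$. Let $\Bcal_{ij}$ be the list of its $\beta$-bases, each written as a tuple. Let $B\in\Bcal_{ij}$. Since $i$ is not active, it lies outside $B$ and its fundamental circuit contains $j'$. So replacing $j'$ by $i$ in $B$ gives a basis $B^-$. Let $\Bcal_{ij}^-$ be the list of these, and let $D_{ij}=\diag([B]/[B^-])$.
\end{notation}

We call $a\in\R^E$ \emph{positive off $o$} if $a(E)=0$ and $a_e>0$ for all $e\neq o$. Then $a(F)\neq0$ for every nonempty proper subset $F$. We call $g\in\Q^E$ \emph{admissible} if it is positive off some element and every $\Pi_g(\Bcal_{ij},\Bcal_{ij})$ is invertible. Lemma \ref{lem:Admissible} produces such a vector.

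\begin{thm}\label{thm:Main}
Let $W$ have ML-degree $\beta$.
\begin{enumerate}
\item[(a)] Let $(r,c)$ be generic, let $a=(-r,c)$, and let $ij\in S$. The $(i,j)$ entries of the $\beta$ solutions of the likelihood equations are the roots in $z$ of
\[
\det\big(z\,D_{ij}\,\Pi_a(\Bcal^-_{ij},\Bcal_{ij})-w_{ij}c_j\,\Pi_a(\Bcal_{ij},\Bcal_{ij})\big).
\]
\item[(b)] Let $(r,c)$ be any nonnegative integer margins, and let $g$ be admissible. Choose pairs $(i_t,j_t)\in[m]\times[n]$ such that the vectors $a^0=0$ and $a^t=a^{t-1}+\bfe_{j_t'}-\bfe_{i_t}$ end at $a^N=(-r,c)$. Write $\Bcal_t,\Bcal_t^-,D_t$ for the data of $(i_t,j_t)$, put $\Bcal^-_{N+1}=(R)$, and define matrices over $\Q(\delta)$ by
\[
T_t=\Pi_{a^t+\delta g}(\Bcal^-_{t+1},\Bcal_t)\;\Pi_{a^t+\delta g}(\Bcal_t,\Bcal_t)^{-1}\,D_t.
\]
Then
\begin{equation}\label{eqn:Flag}
Z_W(r,c)=\lim_{\delta\to0}\ \frac{T_N\cdots T_1\,\Pi_g(\Bcal_1^-,R)}{c!\;\Pi_g(R,R)}.
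\end{equation}
\end{enumerate}
\end{thm}

When $\beta=1$, part (a) is a rational formula for the MLE, and part (b) is a product of scalars. Rowland and Wu \cite{RW} conjectured an explicit polynomial for the entries of a Sinkhorn scaling with uniform margins, of degree $\binom{m+n-2}{m-1}$. Part (a) is in the same spirit, and its degree drops with the ML-degree.

\begin{ex}
In Example \ref{ex:Running}, we have $\Bcal_{11}=\big((1',2),(1',2')\big)$ and $D_{11}=\diag(\theta,\theta-1)$. For $a=(-r,c)$,
\[
\Pi_a(\Bcal^-_{11},\Bcal_{11})=\begin{bmatrix}-\frac1{r_2}&0\\0&\frac1{c_2}\end{bmatrix},\qquad
\Pi_a(\Bcal_{11},\Bcal_{11})=\begin{bmatrix}\frac1{c_1}-\frac1{r_2}&\frac1{c_1}\\[2pt]\frac1{c_1}&\frac1{c_1}+\frac1{c_2}\end{bmatrix}.
\]
Part (a) gives the familiar quadratic $z(z+r_2-c_1)=\theta(r_1-z)(c_1-z)$. For part (b), take the pairs $(1,1)$ and $(2,2)$, with $\Bcal_{22}=\big((2',1),(2',1')\big)$. At $\delta=0$ we find
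\[
T_2T_1=\begin{bmatrix}-2&\frac{\theta-1}{\theta}\end{bmatrix}\begin{bmatrix}-\theta&0\\-\theta&0\end{bmatrix}=\begin{bmatrix}\theta+1&0\end{bmatrix}.
\]
The first member of $\Bcal_1^-$ is $R$, so (\ref{eqn:Flag}) returns the permanent $\theta+1$.
\end{ex}

\section{Flag Sums and Critical Points}\label{sec:Critical}

The goal of this section is to rewrite a flag sum as a sum of only $\beta$ terms. We work with an arbitrary configuration, which need not be connected. The results are known in the language of twisted cohomology. Lemma \ref{lem:Inject} is a form of the basis theorem of Falk and Terao \cite{FT}. Lemma \ref{lem:Expand} inverts the contravariant form of Schechtman and Varchenko \cite{SV}. Versions of Proposition \ref{prop:Regions} appear in \cite{Lam,Miz,Var11}. We include short proofs of the exact statements that we need.

Over a field of characteristic zero, let $\Vcal$ be the space of alternating functions $f$ on $E^m$ that vanish on non-bases and satisfy
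\begin{equation}\label{eqn:Circuit}
\sum_{k=0}^m(-1)^kf(b_0,\dots,\widehat{b_k},\dots,b_m)=0\qquad\text{for all }b_0,\dots,b_m\in E.
\end{equation}
Given a vector $a$ over this field, define
\[
\partial f(b_1,\dots,b_{m-1})=\sum_{e\in E}a_e\,f(b_1,\dots,b_{m-1},e),\qquad V(a)=\{f\in\Vcal\mid\partial f=0\}.
\]
Each $f_\Fcal$ lies in $\Vcal$, because the last row of its defining matrix consists of ones. If no $\ell_e$ vanishes at $x$, then
\[
f_x(B)=\frac{[B]}{\prod_{b\in B}\ell_b(x)}
\]
lies in $\Vcal$ by Cramer's rule. By (\ref{eqn:Crit}), it lies in $V(a)$ when $x$ is critical for $a$.

Given an order with first element $o$, define $a[\epsilon]$ as follows. Its entry at the $k$th element after $o$ is $\epsilon^k$, and its entries sum to zero.

\begin{lemma}\label{lem:Inject}
For all but finitely many $\epsilon>0$, an element of $V(a[\epsilon])$ is determined by its values on the $\beta$-bases of the order.
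\end{lemma}

\begin{proof}
It suffices to prove this over $\Q(\epsilon)$. Let $f\in V(a[\epsilon])$ be nonzero. Among the bases at which $f$ has the least order of vanishing at $\epsilon=0$, choose $B$ with the least sum of positions. We show that $B$ is a $\beta$-basis.

If $e$ is externally active, then (\ref{eqn:Circuit}) writes $f(B)$ as a signed sum of values $f(B-b+e)$ with $b>e$. If $b\ne o$ is internally active, then $\partial f(B-b)=0$ writes $f(B)$ as a signed sum of terms $(a_e/a_b)f(B-b+e)$ with $e>b$. In both cases every term has higher order than $f(B)$, which is impossible.
\end{proof}

Define $(f,f')_a=\sum_Bf(B)f'(B)\prod_{b\in B}a_b$, where each basis is counted once. For a flat $H$ of rank $m-1$, let $f^H$ be the restriction of $\partial f$ to tuples from $H$.

\begin{lemma}\label{lem:Expand}
Let $f\in\Vcal$.
\begin{enumerate}
\item[(a)] If $m\geq 2$, then $f^H$ lies in the space $\Vcal$ of $M|H$. If $\Fcal$ extends the flag $\Fcal'$ of $M|H$, then $(f^H,f_{\Fcal'})_a=(f,f_\Fcal)_a$.
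\item[(b)] If $a(F)\neq0$ for every nonempty flat, including $E$, then
\[
f=\sum_\Fcal\frac{(f,f_\Fcal)_a}{a(F_1)\cdots a(F_m)}\,f_\Fcal.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Apply (\ref{eqn:Circuit}) to $(b_1,\dots,b_m,e)$, multiply by $a_e$ and sum over $e$. This gives
\begin{equation}\label{eqn:Homotopy}
a(E)f(B)=\sum_{k=1}^m(-1)^{m-k}\,\partial f(B-b_k).
\end{equation}
If $B\subset H$, then $f(B)=0$, so $f^H$ satisfies (\ref{eqn:Circuit}). It also vanishes on dependent tuples. Both pairings in (a) equal the sum of $a_{b_1}\cdots a_{b_m}f(b_1,\dots,b_m)$ over all choices of $b_k\in F_k\setminus F_{k-1}$.

We prove (b) by induction on $m$. For $m=1$, $f$ is constant and the claim is clear. For $m\geq2$, each independent set of size $m-1$ spans exactly one $H$. So $\partial f$ is the sum of the $f^H$, extended by zero. Expand each $f^H$ by induction and substitute into (\ref{eqn:Homotopy}). The claim follows from (a) and the Laplace expansion $f_\Fcal(B)=\sum_k(-1)^{m-k}f_{\Fcal'}(B-b_k)$.
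\end{proof}

Now let $a$ be positive off $o$. By (\ref{eqn:Circuit}), an element of $\Vcal$ is determined by its values on the bases that contain $o$. Hence
\[
\langle f,f'\rangle=\sum_{B\ni o}f(B)f'(B)\prod_{b\in B-o}a_b
\]
is an inner product on the real space $\Vcal$. On each bounded region $Q$ of the chart $\ell_o=1$, the function $\sum_{e\neq o}a_e\log|\ell_e|$ is strictly concave and tends to $-\infty$ at the boundary. Its maximizer $x_Q$ is a critical point for $a$. Indeed, the form in (\ref{eqn:Crit}) vanishes on $\ker\ell_o$ by optimality, and on $x_Q$ because $a(E)=0$. Write $f_Q=f_{x_Q}$.

\begin{prop}\label{prop:Regions}
Let $a$ be positive off $o$. The vectors $f_Q$ form an orthogonal basis of $V(a)$, and
\begin{equation}\label{eqn:Regions}
\Pi_a(B,B')=\sum_Q\frac{f_Q(B)\,f_Q(B')}{\langle f_Q,f_Q\rangle}.
\end{equation}
In particular, the flag sums of a disconnected configuration vanish identically.
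\end{prop}

\begin{proof}
The case $m=1$ is trivial, so let $m\geq2$. Let $L$ be the self-adjoint operator on $\Vcal$ with $(f,f')_a=\langle Lf,f'\rangle$. Increasing $a_o$ by a small $\tau>0$ gives a vector $a'$ with $a'(E)=\tau$, and it replaces $L$ by $L+\tau$. Lemma \ref{lem:Expand}(b) for $a'$ gives
\[
\tau(L+\tau)^{-1}f=\sum_\Fcal\frac{\langle f,f_\Fcal\rangle}{a'(F_1)\cdots a'(F_{m-1})}\,f_\Fcal .
\]
As $\tau\to0$, the left side tends to the orthogonal projection of $f$ onto $\ker L$. So $\Pi_a(B,B')=\sum_k\phi_k(B)\phi_k(B')$ for any orthonormal basis $(\phi_k)$ of $\ker L$.

The $f_\Fcal$ span $\Vcal$. By Lemma \ref{lem:Expand}(a), $f\in\ker L$ exactly when all $(f^H,f_{\Fcal'})_a$ vanish. By Lemma \ref{lem:Expand}(b) for $M|H$, this means that all $f^H$ vanish. Hence $\ker L=V(a)$. The projection depends continuously on $a$, so $\dim V(a)$ is the same for all $a$ that are positive off $o$. By Lemma \ref{lem:Inject}, it is at most $\beta(M)$.

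There are $\beta(M)$ nonzero vectors $f_Q$ in $V(a)$, so it remains to check that they are orthogonal. Let $x,x'$ be distinct critical points in the chart. By the Cauchy--Binet formula, $\langle f_x,f_{x'}\rangle$ is a fixed multiple of the determinant of the bilinear form
\[
\sum_{e\ne o}\frac{a_e}{\ell_e(x)\ell_e(x')}\,\ell_e\otimes\ell_e
\]
on $\ker\ell_o$. Inserting $x-x'$ gives $\sum_e a_e\big(1/\ell_e(x')-1/\ell_e(x)\big)\ell_e$, which is zero by (\ref{eqn:Crit}). So the determinant vanishes.
\end{proof}

From here on we return to the configuration of $W$, and write $\beta=\beta(M_W)$.

\begin{cor}\label{cor:Recover}
Let $\Bcal=\Bcal_{ij}$. Then $\det\Pi_a(\Bcal,\Bcal)$ is not identically zero on the curve $a[\epsilon]$ of the corresponding order. Moreover,
\begin{equation}\label{eqn:Recover}
f(B')=\Pi_a(B',\Bcal)\,\Pi_a(\Bcal,\Bcal)^{-1}f(\Bcal)\qquad\text{for all }f\in V(a)
\end{equation}
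holds in each of the following cases.
\begin{enumerate}
\item[(i)] The vector $a\in\C^E$ is generic with $a(E)=0$. In this case the $f_x$ of the $\beta$ critical points form a basis of $V(a)$.
\item[(ii)] The field is $\C((\delta))$ and $a=a'+\delta g$, where $a'\in\Z^E$, $a'(E)=0$ and $g$ is admissible.
\end{enumerate}
\end{cor}

\begin{proof}
By (\ref{eqn:Regions}), $\Pi_{a[\epsilon]}(\Bcal,\Bcal)=PP^T$, where the columns of the square matrix $P$ are the restrictions to $\Bcal$ of a basis of $V(a[\epsilon])$. So the first claim follows from Lemma \ref{lem:Inject}.

Equation (\ref{eqn:Recover}) holds whenever $\dim V(a)\le\beta$, the functions $\Pi_a(\,\cdot\,,B)$ lie in $V(a)$, and $\Pi_a(\Bcal,\Bcal)$ is invertible. Indeed, these functions for $B\in\Bcal$ then form a basis of $V(a)$. These three conditions and the last claim in (i) are constructible conditions on $a$. They hold on a Zariski dense set by Proposition \ref{prop:Regions}, which proves (i).

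In case (ii), the first two conditions hold for all large real $\delta$ by Proposition \ref{prop:Regions}. So they hold over $\Q(\delta)$ and its extensions. The third holds because $\delta^{m-1}\Pi_{a'+\delta g}\to\Pi_g$ as $\delta\to\infty$.
\end{proof}

\section{Checking the Flag Formula}\label{sec:Check}

We now show that normalizing constants satisfy the same linear relations as critical points. Integer margins often lie on poles of the flag sums, so we first deform the relations in the direction $g$. The argument is a formal version of the comparison theorem of Esnault, Schechtman and Viehweg \cite{ESV}.

Let $X\subset\mathbb{P}^{m-1}_\C$ be the complement of the hyperplanes $\ell_e=0$, and let $\Omega^\bullet$ be the complex of regular differential forms on this affine variety. Let $\mathcal{A}^\bullet$ be the $\C$-subalgebra generated by the forms $d\log(\ell_e/\ell_{e'})$. By the theorems of Brieskorn \cite{Bri} and Grothendieck \cite{Gro}, the inclusion $(\mathcal{A}^\bullet,0)\subset(\Omega^\bullet,d)$ induces an isomorphism on cohomology.

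For $a(E)=0$, let $\omega_a=\sum_ea_e\,d\log\ell_e$. If $a$ is integral, then $\ell^a=\prod_e\ell_e^{a_e}$ is a regular function on $X$. For a tuple $I=(b_1,\dots,b_k)$, put
\[
\eta_I=d\log(\ell_{b_2}/\ell_{b_1})\wedge\dots\wedge d\log(\ell_{b_k}/\ell_{b_1}).
\]
For tuples $B$ of length $m$ and $I$ of length $m-1$, we have
\begin{equation}\label{eqn:Forms}
\eta_B=f_x(B)\,x_1\cdots x_m\,\eta_R,\qquad \sum_ea_e\,\eta_{(I,e)}=\eta_I\wedge\omega_a.
\end{equation}
The first identity is a linear change of coordinates, and the second uses $a(E)=0$.

\begin{lemma}\label{lem:Deform}
Let $g$ be admissible. For $a\in\Z^E$ with $a(E)=0$, there are functions $h_a:E^m\to\C[[\delta]]$ with the following properties.
\begin{enumerate}
\item[(a)] We have $h_0(B)=\Pi_g(B,R)$ and $h_a\in V(a+\delta g)$.
\item[(b)] If $a'=a+\bfe_{j'}-\bfe_i$, then $h_{a'}(\Bcal_{ij})=D_{ij}\,h_a(\Bcal^-_{ij})$.
\item[(c)] If $\ell^a\eta_B=P(x)\,\eta_R$ for a Laurent polynomial $P$ with constant term $P_0$, then $h_a(B)\equiv P_0\,\Pi_g(R,R)$ modulo $\delta$.
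\end{enumerate}
\end{lemma}

\begin{proof}
The differential $\nabla=d+\delta\,\omega_g\wedge$ acts on $\Omega^\bullet[[\delta]]$ and preserves $\mathcal{A}^\bullet[[\delta]]$. We claim that the quotient is acyclic. If $\xi$ is a cocycle in the quotient, then its constant term is $d$-closed, so it equals $d\zeta_0$ for some $\zeta_0\in\Omega^\bullet/\mathcal{A}^\bullet$. Then $\xi-\nabla\zeta_0=\delta\xi_1$ for a cocycle $\xi_1$. Repeating this step gives $\xi=\nabla(\sum_k\delta^k\zeta_k)$. So the two complexes have the same top cohomology:
\[
\Omega^{m-1}[[\delta]]\big/\nabla\Omega^{m-2}[[\delta]]\ \cong\ \mathcal{A}^{m-1}[[\delta]]\big/\delta\,\omega_g\wedge \mathcal{A}^{m-2}[[\delta]].
\]

The form $\omega_g$ vanishes at each critical point $x$ for $g$. By (\ref{eqn:Forms}), evaluation at $x$ therefore gives a functional on $\mathcal{A}^{m-1}$ that sends $\eta_B$ to $f_x(B)$ and kills $\omega_g\wedge \mathcal{A}^{m-2}$. By (\ref{eqn:Regions}), a linear combination of these functionals sends $\eta_B$ to $\Pi_g(B,R)$. The isomorphism above extends it to a $\C[[\delta]]$-linear map $\Lambda:\Omega^{m-1}[[\delta]]\to\C[[\delta]]$ that kills the image of $\nabla$. Define $h_a(B)=\Lambda(\ell^a\eta_B)$.

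Since $f_x\in\Vcal$ for all $x\in X$, we have $h_a\in\Vcal$. The forms $\eta_I$ are closed, so
\[
\nabla(\ell^a\eta_I)=\ell^a\,\omega_{a+\delta g}\wedge\eta_I=\pm\sum_e(a_e+\delta g_e)\,\ell^a\eta_{(I,e)}.
\]
Applying $\Lambda$ proves (a). Part (b) follows from the identity $(\ell_{j'}/\ell_i)\,\eta_B=([B]/[B^-])\,\eta_{B^-}$.

For (c), a nonconstant Laurent monomial of degree zero times $\eta_R$ is exact on the torus, and hence on $X$. So $P\eta_R=P_0\eta_R+d\xi$ for some $\xi\in\Omega^{m-2}$. Finally, $\Lambda(d\xi)=-\delta\Lambda(\omega_g\wedge\xi)$ is divisible by $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
(a) For each critical point $x$, we have
\[
D_{ij}f_x(\Bcal_{ij}^-)=\frac{\ell_{j'}(x)}{x_i}\,f_x(\Bcal_{ij}).
\]
By Corollary \ref{cor:Recover}(i), the vectors $f_x(\Bcal_{ij})$ are therefore a basis of eigenvectors of $D_{ij}\Pi_a(\Bcal^-_{ij},\Bcal_{ij})\Pi_a(\Bcal_{ij},\Bcal_{ij})^{-1}$. By Proposition \ref{prop:MLdeg}, the eigenvalues are the numbers $w_{ij}c_j/\hat u_{ij}$.

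(b) Lemma \ref{lem:Deform}(a,b) and Corollary \ref{cor:Recover}(ii) give $h_{a^t}(\Bcal_{t+1}^-)=T_t\,h_{a^{t-1}}(\Bcal_t^-)$ for each $t$. Hence
\[
h_{a^N}(R)=T_N\cdots T_1\,\Pi_g(\Bcal_1^-,R).
\]
The left side is a power series, so the rational function on the right has no pole at $\delta=0$. By Lemma \ref{lem:Deform}(c) and (\ref{eqn:Coeff}), its value there is $c!\,Z_W(r,c)\,\Pi_g(R,R)$. By (\ref{eqn:Regions}), $\Pi_g(R,R)>0$, so we may divide.
\end{proof}

The same lemma gives a statistical meaning to the solutions of the likelihood equations other than the MLE.

\begin{cor}
Let $W\ge0$, and let $(r,c)$ be generic positive integer margins with $Z_W(r,c)>0$. Let $U$ have the conditional distribution, and let $\hat u^1,\dots,\hat u^\beta$ be the solutions of the likelihood equations. There are complex numbers $\pi_k$ with sum one such that, for all square submatrices,
\[
\mathbb{E}\big[\det U_{IJ}\big]=\sum_{k=1}^\beta\pi_k\det\hat u^k_{IJ}.
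\]
In particular, $\mathbb{E}[U]$ is an affine combination of the $\hat u^k$.
\end{cor}

\begin{proof}
Expanding the determinant gives
\[
\mathbb{E}[\det U_{IJ}]=\det W_{IJ}\cdot Z_W(r-\bfe_I,c-\bfe_J)/Z_W(r,c),
\]
where $\bfe_I$ and $\bfe_J$ are indicator vectors. So both sides of the claim vanish if $\det W_{IJ}=0$. Otherwise, order $B=(R\setminus I)\cup J'$ so that $[B]=\det W_{IJ}$. Let $a=(-r,c)$, and let $h\in V(a)$ be the value of $h_a$ at $\delta=0$. By Lemma \ref{lem:Deform}(c) and Proposition \ref{prop:MLdeg},
\[
\mathbb{E}[\det U_{IJ}]=\frac{h(B)}{h(R)}\prod_{j\in J}c_j,\qquad \det\hat u_{IJ}=\frac{f_x(B)}{f_x(R)}\prod_{j\in J}c_j.
\]
Let the $\pi_k$ be the coordinates of $h/h(R)$ in the basis $f_x/f_x(R)$ of $V(a)$. Evaluating at $R$ shows that they sum to one.
\end{proof}

\section{Evaluating the Flag Formula in Polynomial Time}\label{sec:Time}

It remains to compute flag sums without listing flags. Their values turn out to be rational numbers with short denominators, so we can recover them exactly from numerical approximations of (\ref{eqn:Regions}). Let $\Phi(a)=\prod_Fa(F)$, where $F$ runs over the flacets of $M=M_W$. By Lemma \ref{lem:Flacets}, the degree of $\Phi$ is at most $q:=3(m+n)\beta$. The algorithm finds $\beta$ by Lemma \ref{lem:List}, and it never needs $\Phi$ itself.

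\begin{prop}\label{prop:Poles}
For any $o\in E$, the function $\Phi(a)\,\Pi_a(B,B')$ is a polynomial of degree at most $q$ with integer coefficients in the variables $a_e$, $e\neq o$.
\end{prop}

\begin{proof}
On $a(E)=0$, the forms $a(F)$ of two distinct nonempty proper subsets are proportional only if the subsets are complementary. No flag contains complementary flats, so all poles of $\Pi_a$ are simple.

Fix a nonempty proper flat $F$, and let $\Sigma_F$ be the part of the flag sum that comes from flags through $F$. It is zero unless $B\cap F$ and $B'\cap F$ both span $F$. Flags through $F$ correspond to pairs of flags of the configurations $M|F$ and $M/F$. So in the remaining case, the restriction of $a(F)\,\Sigma_F$ to $a(F)=0$ is
\[
\pm\,\Pi^{M|F}_a(B\cap F,B'\cap F)\cdot\Pi^{M/F}_a(B\setminus F,B'\setminus F).
\]
If $F$ is not a flacet, then one factor vanishes identically by Proposition \ref{prop:Regions}. So only flacets contribute poles, and $\Phi\,\Pi_a$ is a polynomial. Its degree is at most $q$, since $\Pi_a$ has negative degree.

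The product of $\Pi_a$ with the forms $a(F)$ of all nonempty proper flats has integer coefficients. Each of these forms is primitive, so integrality follows from Gauss's lemma.
\end{proof}

\begin{prop}\label{prop:Evaluate}
If $a\in\Q^E$ is positive off some element $o$, then $\Pi_a(B,B')$ can be computed exactly in time polynomial in $\beta$ and the bit sizes of $W$ and $a$.
\end{prop}

\begin{proof}
By homogeneity, we may assume that $a$ is integral. By Proposition \ref{prop:Poles}, the denominator of $\Pi_a(B,B')$ is at most $H=\|a\|_1^q$. The continued fraction algorithm recovers this number from any approximation with error less than $1/(2H^2)$; see \cite[Chapter 5]{GLS}. Since $\log H$ is polynomially bounded, it suffices to approximate each of the $\beta$ terms of (\ref{eqn:Regions}) to polynomially many bits.

List the bounded regions by Lemma \ref{lem:List}, and fix one of them, $Q$. We write $\kappa$ for positive quantities whose logarithms are polynomial in the bit sizes of $W$ and $a$. Linear programming gives $\lambda_e=\sup_Q|\ell_e|$, and $1/\kappa\le\lambda_e\le\kappa$. For $x\in Q$, Equation (\ref{eqn:Crit}) gives
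\[
\sum_{e\ne o}a_e\,\frac{\ell_e(x)}{\ell_e(x_Q)}=|a_o|.
\]
All terms on the left are positive, so $|\ell_e(x_Q)|\ge\lambda_e/|a_o|$. Therefore the polytope
\[
Q^*=\{x\in Q\mid |\ell_e(x)|\geq\lambda_e/(2|a_o|)\text{ for all }e\}
\]
contains a ball of radius $1/\kappa$ about $x_Q$. It is contained in a ball of radius $\kappa$ about the origin.

On $Q^*$, the function $\sum_{e\ne o}a_e\log|\ell_e|$ has gradient of norm at most $\kappa$, and the eigenvalues of its Hessian are at most $-1/\kappa$. The ellipsoid method \cite[Chapter 4]{GLS} maximizes it to within $2^{-K}$ in time polynomial in $K$ and the bit sizes. By strong concavity, this locates $x_Q$ to within $\kappa\,2^{-K/2}$.

Finally, $\langle f_x,f_x\rangle$ is computed by the determinant in the proof of Proposition \ref{prop:Regions}. It is at least $1/\kappa$ on $Q^*$, since each of its positive terms is. So $f_x(B)f_x(B')/\langle f_x,f_x\rangle$ is $\kappa$-Lipschitz on $Q^*$, and a polynomial value of $K$ suffices.
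\end{proof}

\begin{lemma}\label{lem:Admissible}
An admissible vector can be found in time polynomial in $\beta$ and the bit size of $W$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:Poles}, $\Delta_{ij}(a)=\Phi(a)^\beta\det\Pi_a(\Bcal_{ij},\Bcal_{ij})$ is a polynomial of degree at most $q\beta$. By Proposition \ref{prop:Evaluate}, we can test whether it vanishes at any rational vector that is positive off some element. By Corollary \ref{cor:Recover}, $\Delta_{ij}(a[\epsilon])$ is a nonzero polynomial in $\epsilon$. Trying $\epsilon=1,\dots,(m+n)q\beta+1$, we find a point $g^{ij}=a[\epsilon]$ with $\Delta_{ij}(g^{ij})\ne0$.

Let $\gamma(t)$ be the polynomial curve of degree less than $mn$ that takes the values $g^{ij}$ at $t=0,\dots,mn-1$. Then $\prod_{ij}\Delta_{ij}(\gamma(t))$ is a nonzero polynomial of degree at most $K=(mn)^2q\beta$. The vector $\gamma(0)$ is positive off some $o$. From the coefficients of $\gamma$ we obtain a rational $\rho>0$ of polynomial bit size such that $\gamma(t)$ is positive off $o$ for $0\le t\le K\rho$. One of $\gamma(0),\gamma(\rho),\dots,\gamma(K\rho)$ is admissible.
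\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Intro}]
List the $\Bcal_{ij}$ by Lemma \ref{lem:List}, and find an admissible $g$, positive off $o$, by Lemma \ref{lem:Admissible}. Formula (\ref{eqn:Flag}) involves $O(N\beta^2)$ functions $\Pi_{a^t+\delta g}(B,B')$. By Proposition \ref{prop:Poles}, each is a quotient of two polynomials in $\delta$ of degree at most $q$. So it can be found from $2q+1$ of its values by solving a linear system. For $\delta>N/\min_{e\neq o}g_e$, the vector $a^t+\delta g$ is positive off $o$, and Proposition \ref{prop:Evaluate} supplies these values. It also supplies the flag sums at $g$.

We then invert and multiply $O(N)$ matrices of size at most $\beta$. Their entries are rational functions of one variable, of polynomial degree and bit size. After we clear the denominators of each matrix, degrees and bit sizes grow polynomially under these operations. Reducing the resulting fraction and setting $\delta=0$ gives $Z_W(r,c)$ by Theorem \ref{thm:Main}(b). Statement (1) is the case where all margins are one.

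For (2) we use sequential sampling, as in \cite{Man}. Take the first row $i$ with $r_i>0$, and choose a column $j$ with probability
\[
\frac{w_{ij}\,Z_W(r-\bfe_i,c-\bfe_j)}{r_i\,Z_W(r,c)}.
\]
This is the conditional expectation of $u_{ij}/r_i$, so these numbers sum to one. Record the cell $ij$, lower both margins and repeat. The probabilities telescope, so a sequence of cells with count table $u$ has probability $w^u/(r!\,Z_W(r,c))$. Exactly $r!/u!$ sequences have this table, so the output has the conditional distribution. The procedure needs $O(nN)$ values of $Z_W$, and each choice can be made with fair coins in expected polynomial time.
\end{proof}

\begin{rmk}
Suppose that $W=\left[\begin{smallmatrix}W_1&v_1v_2^T\\0&W_2\end{smallmatrix}\right]$ for column vectors $v_1,v_2$. The margins force the total count $k$ in the upper right block. Let $W_1'$ be $W_1$ with the column $v_1$ added, and let $W_2'$ be $W_2$ with the row $v_2^T$ added, each with margin $k$. Comparing coefficients in $\exp(x^TWy)$ gives $Z_W=k!\,Z_{W_1'}Z_{W_2'}$ for $k\geq0$. Such decompositions, when both pieces are smaller than $W$, are the $2$-separations of $M_W$, and they can be found in polynomial time \cite{Tru}. So in Theorem \ref{thm:Intro}, the ML-degree can be replaced by the largest ML-degree of a $3$-connected piece.
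\end{rmk}

\begin{ex}\label{ex:Reach}
The bases of $M_W$ correspond to the nonzero minors of $W$. So a matrix of rank $k$ has ML-degree $(mn)^{O(k)}$, and Theorem \ref{thm:Intro} recovers Barvinok's theorem \cite{Bar} for rational matrices. It does not contain the clique-width bound of \cite{CM}, because band matrices can have exponential ML-degree.

In the other direction, let $G_S$ be a bipartite subdivision of a cubic expander, with about $\log^2N$ edges and cycle rank about $\log N/\log\log N$. The ML-degree is at most the degree of the toric variety of the model, which is at most the number of spanning trees of $G_S$. Here this number is $N^{O(1)}$. Repeating a row or column is a series or parallel extension of $M_W$, and it does not change $\beta$. In this way we obtain $N\times N$ matrices whose permanents Theorem \ref{thm:Intro} computes in polynomial time. Their ranks and clique-widths are unbounded. Even after the repetitions are merged, the matrices of \cite{GM} have size $2^{\Theta(\log^2N)}$.
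\end{ex}

\begin{thebibliography}{99}
\small
\bibitem{Bar} A. Barvinok, Two algorithmic results for the traveling salesman problem, \emph{Math. Oper. Res.} 21 (1996), 65--84.
\bibitem{Bri} E. Brieskorn, Sur les groupes de tresses, \emph{S\'eminaire Bourbaki 1971/72}, Lecture Notes in Math. 317, Springer, 1973, 21--44.
\bibitem{Bry} T. Brylawski, A combinatorial model for series-parallel networks, \emph{Trans. Amer. Math. Soc.} 154 (1971), 1--22.
\bibitem{CHKS} F. Catanese, S. Ho\c{s}ten, A. Khetan and B. Sturmfels, The maximum likelihood degree, \emph{Amer. J. Math.} 128 (2006), 671--697.
\bibitem{CHKO} O. Clarke, S. Ho\c{s}ten, N. Kushnerchuk and J. Oldekop, Matroid stratification of ML degrees of independence models, arXiv:2312.10010.
\bibitem{CS} J. I. Coons and S. Sullivant, Quasi-independence models with rational maximum likelihood estimator, arXiv:2006.06832.
\bibitem{Cra} H. Crapo, A higher invariant for matroids, \emph{J. Combin. Theory} 2 (1967), 406--417.
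\bibitem{CM} R. Curticapean and D. Marx, Tight conditional lower bounds for counting perfect matchings on graphs of bounded treewidth, cliquewidth, and genus, \emph{Proc. SODA} (2016), 1650--1669.
\bibitem{DHMTW} H. Dell, T. Husfeldt, D. Marx, N. Taslaman and M. Wahl\'en, Exponential time complexity of the permanent and the Tutte polynomial, \emph{ACM Trans. Algorithms} 10 (2014), Art. 21.
\bibitem{DS} P. Diaconis and B. Sturmfels, Algebraic algorithms for sampling from conditional distributions, \emph{Ann. Statist.} 26 (1998), 363--397.
\bibitem{ESV} H. Esnault, V. Schechtman and E. Viehweg, Cohomology of local systems on the complement of hyperplanes, \emph{Invent. Math.} 109 (1992), 557--561.
\bibitem{FT} M. Falk and H. Terao, $\beta$nbc-bases for cohomology of local systems on hyperplane complements, \emph{Trans. Amer. Math. Soc.} 349 (1997), 189--202.
\bibitem{GM} Y. Goto and K. Matsumoto, Pfaffian equations and contiguity relations of the hypergeometric function of type $(k+1,k+n+2)$ and their applications, \emph{Funkcial. Ekvac.} 61 (2018), 315--347.
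\bibitem{GZ} C. Greene and T. Zaslavsky, On the interpretation of Whitney numbers through arrangements of hyperplanes, zonotopes, non-Radon partitions, and orientations of graphs, \emph{Trans. Amer. Math. Soc.} 280 (1983), 97--126.
\bibitem{Gro} A. Grothendieck, On the de Rham cohomology of algebraic varieties, \emph{Publ. Math. IH\'ES} 29 (1966), 95--103.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{JSV} M. Jerrum, A. Sinclair and E. Vigoda, A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries, \emph{J. ACM} 51 (2004), 671--697.
\bibitem{KRS} W. Kook, V. Reiner and D. Stanton, A convolution formula for the Tutte polynomial, \emph{J. Combin. Theory Ser. B} 76 (1999), 297--300.
\bibitem{Lam} T. Lam, Matroids and amplitudes, preprint, 2024.
\bibitem{Man} S. Mano, Partition structure and the $A$-hypergeometric distribution associated with the rational normal curve, \emph{Electron. J. Stat.} 11 (2017), 4452--4487.
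\bibitem{MHT} S.-J. Matsubara-Heo and S. Telen, Twisted cohomology and likelihood ideals, \emph{Adv. in Appl. Math.} 165 (2025).
\bibitem{Miz} S. Mizera, Scattering amplitudes from intersection theory, \emph{Phys. Rev. Lett.} 120 (2018), 141602.
\bibitem{OUU} Y. Okamoto, R. Uehara and T. Uno, Counting the number of matchings in chordal and chordal bipartite graph classes, \emph{Proc. WG 2009}, Lecture Notes in Comput. Sci. 5911, 296--307.
\bibitem{OT} P. Orlik and H. Terao, The number of critical points of a product of powers of linear functions, \emph{Invent. Math.} 120 (1995), 1--14.
\bibitem{Ox} J. Oxley, \emph{Matroid Theory}, 2nd ed., Oxford University Press, 2011.
\bibitem{RW} E. Rowland and J. Wu, The entries of the Sinkhorn limit of an $m\times n$ matrix, arXiv:2409.02789.
\bibitem{SV} V. Schechtman and A. Varchenko, Arrangements of hyperplanes and Lie algebra homology, \emph{Invent. Math.} 106 (1991), 139--194.
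\bibitem{Spi} F. Spitzer, \emph{Principles of Random Walk}, 2nd ed., Springer, 1976.
\bibitem{TGKT} Y. Tachibana, Y. Goto, T. Koyama and N. Takayama, Holonomic gradient method for two-way contingency tables, \emph{Algebr. Stat.} 11 (2020), 125--153.
\bibitem{Tru} K. Truemper, \emph{Matroid Decomposition}, Academic Press, 1992.
\bibitem{Val} L. Valiant, The complexity of computing the permanent, \emph{Theoret. Comput. Sci.} 8 (1979), 189--201.
\bibitem{Var95} A. Varchenko, Critical points of the product of powers of linear functions and families of bases of singular vectors, \emph{Compositio Math.} 97 (1995), 385--401.
\bibitem{Var11} A. Varchenko, Quantum integrable model of an arrangement of hyperplanes, \emph{SIGMA} 7 (2011), 032.
\end{thebibliography}

\end{document}
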